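# Undecidability of Fixed Point and Strong Convergence Theorems for Hybrid Inequalities of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid inequality of order $m$ is a homogeneous linear inequality among the squared distances of the points $x,Tx,\dots,T^mx,y,Ty,\dots,T^my$. We ask which coefficients guarantee a fixed point on bounded closed convex subsets of Hilbert spaces. For every sufficiently large fixed $m$, we prove that these coefficients form a non-Borel set and that the integer ones form a $\Pi^1_1$-hard set. Hence, at such orders, no effective list of sufficient conditions is complete. On bounded domains the same holds for the mean ergodic theorem and for the strong convergence theorem of Zhao, Liang and Liu for split equilibrium problems. On arbitrary closed convex domains, the validity of the latter theorem is still undecidable. All these statements remain true if only continuous mappings are considered.

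*2020 Mathematics Subject Classification.* 47H10, 47J25, 03D35, 03E15.

*Keywords.* 2-generalized hybrid mapping; fixed point; split equilibrium problem; undecidability; coanalytic set.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Hilbert space $H$, and write $F(T)$ for the fixed point set of a mapping $T:C\to C$. Recall that $T$ is called:

(i) *$(\alpha,\beta)$-generalized hybrid* [10] if, for all $x,y\in C$,
$$\alpha\|Tx-Ty\|^2+(1-\alpha)\|x-Ty\|^2\le\beta\|Tx-y\|^2+(1-\beta)\|x-y\|^2;$$

(ii) *2-generalized hybrid* [13] if there are real numbers $a_i,b_i$ with $\sum_{i=0}^2a_i=\sum_{i=0}^2b_i=1$ such that, for all $x,y\in C$,
$$\sum_{i=0}^2a_i\|T^ix-Ty\|^2\le\sum_{i=0}^2b_i\|T^ix-y\|^2.$$

The first class contains the nonexpansive, nonspreading and hybrid mappings. The second is strictly larger [6]. Both are defined by a *hybrid inequality of order $m$*, by which we mean
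$$\sum_{i,j=0}^m\alpha_{ij}\|T^ix-T^jy\|^2+\sum_{0\le i<j\le m}\Big(\beta_{ij}\|T^ix-T^jx\|^2+\gamma_{ij}\|T^iy-T^jy\|^2\Big)\le0,\quad\forall x,y\in C.\tag{1}$$
We identify (1) with its coefficient vector in $\mathbb R^{(m+1)(2m+1)}$ and call $T$ a *solution* of it. The inequality is *balanced* if $\sum\alpha_{ij}=0$, as in (i) and (ii). An inequality of order $m$ is also one of every larger order.

Hybrid mappings are often coupled with equilibrium problems. For $i=1,2$, let $C_i$ be a nonempty closed convex subset of a real Hilbert space $H_i$. Let $F_i:C_i\times C_i\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Put $EP(F_i)=\{x\in C_i:F_i(x,\cdot)\ge0\}$ and denote the resolvent of $F_i$ by $T_r^{F_i}$. For a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem has the solution set $\Omega=EP(F_1)\cap A^{-1}EP(F_2)$.

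Given $S:C_1\to C_1$, $x_1=x_0\in C_1$ and $D_1=C_1$, Zhao, Liang and Liu [20] studied the scheme
$$\begin{cases}u_n=T^{F_1}_{r_n}[I-\gamma A^*(I-T^{F_2}_{r_n})A]x_n,\\ v_n=(1-\beta_n)u_n+\frac{\beta_n}n\sum_{j=0}^{n-1}S^ju_n,\\ y_n=(1-\alpha_n)u_n+\frac{\alpha_n}n\sum_{j=0}^{n-1}S^jv_n,\\ D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\qquad x_{n+1}=P_{D_{n+1}}x_0.\end{cases}\tag{2}$$
Building on weak convergence results [1] and on the shrinking projection method [19], they obtained the following result.

**Theorem A** ([20, Theorem 3.2]). *Suppose that $\alpha_n,\beta_n$ stay in a compact subset of $(0,1)$, that $\inf r_n>0$ and $0<\gamma<\|A\|^{-2}$, and that $F(S)\cap\Omega\ne\emptyset$. If $S$ is 2-generalized hybrid, then $\{x_n\}$ converges strongly to a point of $F(S)\cap\Omega$.*

Much work has gone into enlarging the set of coefficients for which such theorems hold. Kawasaki and Takahashi [8] treated the general inequality (1) for $m=1$. Kondo and Takahashi [12] and Kondo [11] treated it for $m=2$, under the name of generic 2-generalized hybrid mappings. These papers give sufficient conditions on the coefficients, and Kawasaki [7] pointed out that a customary sign condition is not necessary.

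The underlying problem is to describe all the coefficients that work. We say that (1) has one of the properties below if the statement holds for every solution $T$ on every nonempty bounded closed convex subset $C$ of every real Hilbert space:

- **(P1)** $T$ has a fixed point.
- **(P2)** $\inf_{x\in C}\|x-Tx\|=0$.
- **(P3)** The Cesàro means of each orbit converge weakly to a fixed point, as in Baillon's theorem [2].
- **(P4)** The conclusion of Theorem A holds for $S=T$ and $C_1=C$ whenever its other hypotheses hold.
- **(P5)** $T$ is 2-generalized hybrid.

We prove that there is an $m_0$ such that, for every $m\ge m_0$, none of these properties has a Borel or an algorithmic description in terms of the coefficients. In fact, every coanalytic subset of $[0,1]$ occurs as the set of good parameters along a quadratic curve of balanced inequalities of order $m_0$. The number $m_0$ is large, and we make no claim about orders 1 and 2. Our inequalities use the coefficients $\beta_{ij}$ and $\gamma_{ij}$, and our counterexamples are infinite-dimensional.

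Noncomputability has been studied in metric fixed point theory for the tasks of finding a fixed point, or a rate of convergence, for a *given* nonexpansive mapping; see Neumann [15]. Here the input is a vector of fixed length, and the question is whether a theorem about a whole class of mappings is true. We know of no earlier result of this kind for hybrid mappings.

Several ingredients are classical. Separating a trivial case from a rich one follows the pattern of the Adian–Rabin theorem; see [16]. Coding many maps by two is an idea of Sierpiński [18]. We also use register machines [14], the passage from a discrete set to a space of functions with values in it [5], and a selection theorem of Bressan and Colombo [3]. The new step is to make a single inequality (1), for a single mapping, enforce a prescribed system of equations while controlling when it has a fixed-point-free solution.

## 2. Preliminaries and lemmas

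We write $\mathbb N=\{0,1,2,\dots\}$, and "c.e." stands for computably enumerable. The parameter $t=(t_1,t_2)$ always lies in $[0,1]^2$. For descriptive set theory and computability we refer to [9] and [17].

The $(1,1)$-generalized hybrid mappings are those satisfying
$$\|Tx-Ty\|\le\|Tx-y\|,\quad\forall x,y\in C.\tag{3}$$
Metric projections are examples. Taking $y=Tx$ in (3) gives $T^2=T$.

**Definition 2.1.** A hybrid inequality is *tame* if, on each nonempty bounded convex subset of a real Hilbert space, its solutions are exactly the mappings satisfying (3). It is *globally tame* if this also holds on unbounded convex sets.

It is *wild* if it has continuous solutions $T$ and $S$ on the closed unit ball of $\ell_2$ such that:

(a) $\inf_x\|x-Tx\|>0$;

(b) $F(S)=\{0\}$, and for some data satisfying the other hypotheses of Theorem A, the scheme (2) does not produce a sequence converging to $0$, even weakly.

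Since (3) implies that $T$ is idempotent and 2-generalized hybrid, a tame inequality has all of (P1)–(P5). A wild inequality has none of them; for (P5) this follows from (b) and Theorem A.

**Lemma 2.2.** *If $\sum_ia_i+\sum_jb_j=0$, then $\|\sum_{i=0}^ma_iT^ix+\sum_{j=0}^mb_jT^jy\|^2$ has the form of the left side of (1), with $\sum\alpha_{ij}=(\sum a_i)^2$.*

*Proof.* If $\sum c_i=0$, then $\|\sum c_iw_i\|^2=-\sum_{i<j}c_ic_j\|w_i-w_j\|^2$. Here this gives $\alpha_{ij}=-a_ib_j$. □

A set of functions on $[0,1]$ is *decomposable* if, together with $u$ and $u'$, it contains $1_Eu+(1-1_E)u'$ for every measurable set $E$. The next lemma extends a theorem of Fryszkowski [4].

**Lemma 2.3** ([3]). *Let $H_0$ be a separable Hilbert space. Every lower semicontinuous multifunction from a separable metric space to $L^1([0,1];H_0)$ with nonempty closed decomposable values has a continuous selection.*

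**Lemma 2.4.** *Let $\mathcal M$ be a nonempty countable closed bounded subset of a separable Hilbert space $H_0$. Let $\widetilde{\mathcal M}$ be the set of $\mathcal M$-valued functions in $H=L^2([0,1];H_0)$, and put $\delta(y)=\operatorname{dist}(y,\widetilde{\mathcal M})$. Then there is a continuous retraction $\rho:H\to\widetilde{\mathcal M}$ such that*
$$\|(\rho y)(\zeta)-y(\zeta)\|\le\operatorname{dist}(y(\zeta),\mathcal M)+\delta(y)\ \text{ a.e.},\qquad\|\rho y-y\|\le2\delta(y).\tag{4}$$

*Proof.* The set $\widetilde{\mathcal M}$ is closed. For $y\notin\widetilde{\mathcal M}$, let $G(y)$ consist of all $u\in\widetilde{\mathcal M}$ with
$$\|u(\zeta)-y(\zeta)\|<\operatorname{dist}(y(\zeta),\mathcal M)+\delta(y)\quad\text{a.e.}$$
This set is decomposable. It is nonempty, because at each $\zeta$ we may take the first admissible point in an enumeration of $\mathcal M$.

Suppose that $y_j\to y$ and $u\in G(y)$. By convergence in measure, the set on which $u$ violates the inequality for $y_j$ has measure tending to zero. On that set, replace $u$ by an element of $G(y_j)$. Since $\mathcal M$ is bounded, the resulting functions $u_j\in G(y_j)$ converge to $u$ in $L^1$.

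Thus the $L^1$-closure of $G$ satisfies the hypotheses of Lemma 2.3 on $H\setminus\widetilde{\mathcal M}$. Let $\rho$ be a continuous selection. It is also $L^2$-continuous, because $\mathcal M$ is bounded. It satisfies the first estimate in (4), and hence the second. By the second estimate, $\rho$ extends continuously by the identity on $\widetilde{\mathcal M}$. □

A *register machine* has $k$ registers with contents $\xi\in\mathbb N^k$, and states $1,\dots,p$. State 1 is the halting state. Each other state carries one instruction, of one of two types:

- add 1 to register $i$ and go to state $q'$;
- if register $i$ is zero, go to state $q''$; otherwise subtract 1 from it and go to state $q'$.

These machines compute all computable functions. Joining several programs, and clearing the auxiliary registers at the start and at the end, gives the following form of this fact.

**Lemma 2.5** ([14]). *For any total computable functions $\nu_2,\dots,\nu_{10}:\mathbb N\to\mathbb N$ there is a register machine which, started in state $q\in\{2,\dots,10\}$ with any contents $\xi$, halts with contents $(\nu_q(\xi_1),0,\dots,0)$.*

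On $\mathbb N^k$, let $\sigma_i$ add 1 to the $i$-th coordinate and let $\pi_i$ replace that coordinate by 0. Put $d=2k+3$. Let $g_0=g_1$ be the identity, let $g_2$ be the constant map $0$, and let $g_3,\dots,g_{d-1}$ list the maps $\sigma_i$ and $\pi_i$.

**Definition 2.6.** Let $k\ge1$ and $p\ge3$. A *grid system* for functions $\phi_1,\dots,\phi_p$ from $\mathbb N^k$ to a real Hilbert space consists of finitely many equations
$$\sum_{q=1}^p\sum_{b=0}^{d-1}\lambda^{\ell}_{qb}(t)\,\phi_q(g_b\xi)=0,\quad\forall\xi\in\mathbb N^k,\tag{5}$$
where the $\lambda^\ell_{qb}$ are affine functions with rational coefficients, together with the condition
$$\phi_2(\xi)=0\iff\phi_3(\xi)=0,\quad\forall\xi\in\mathbb N^k.\tag{6}$$
A solution is *normalized* if it is real-valued, $|\phi_q|\le1$ for all $q$, and $\phi_1(0)=1$.

Write $\tau\prec\chi$ if the finite word $\tau$ is an initial segment of $\chi\in\mathbb N^{\mathbb N}$. A set $B\subset[0,1]^2$ is *effectively coanalytic* if
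$$t\in B\iff\forall\chi\in\mathbb N^{\mathbb N}\ \exists j:\ \tau_j\prec\chi\ \text{ and }\ t\in\Delta_j\tag{7}$$
for a computable sequence of words $\tau_j$ and open discs $\Delta_j$ with rational centres and radii.

**Lemma 2.7.** *(i) For every effectively coanalytic $B\subset[0,1]^2$ there is a grid system with the following two properties. If $t\in B$, every bounded solution has $\phi_1(0)=0$. If $t\notin B$, there is a normalized solution.*

*(ii) If $P\subset\mathbb N$ is c.e. and $B=\{t:t_1=2^{-e}\text{ for some }e\in P\}$, the same holds with the word "bounded" deleted.*

*Proof.* We first consider c.e. families of constraints on unknowns $z_0,z_1,\dots$ of the four types
$$z=0\iff z'=0,\qquad z=z'+z'',\qquad z=t_1z',\qquad z=t_2z'.\tag{8}$$
Adjoin an unknown $z_*$ with $z_*=z_*+z_*$, and trivial constraints on it of the other three types. The family can then be listed by total computable functions as
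$$z_{\nu_2(j)}=0\iff z_{\nu_3(j)}=0,\quad z_{\nu_4(j)}=z_{\nu_5(j)}+z_{\nu_6(j)},\quad z_{\nu_7(j)}=t_1z_{\nu_8(j)},\quad z_{\nu_9(j)}=t_2z_{\nu_{10}(j)}.$$

Take the machine of Lemma 2.5. If state $q$ carries an instruction of the first type, impose $\phi_q(\xi)=\phi_{q'}(\sigma_i\xi)$. For the second type, impose
$$\phi_q(\pi_i\xi)=\phi_{q''}(\pi_i\xi),\qquad\phi_q(\sigma_i\xi)=\phi_{q'}(\xi).$$
Add (6) and the equations $\phi_4=\phi_5+\phi_6$, $\phi_7=t_1\phi_8$ and $\phi_9=t_2\phi_{10}$.

Any solution of this grid system is constant along computations. Hence $z_j=\phi_1(j,0,\dots,0)$ satisfies the constraints. Conversely, suppose that $(z_j)$ satisfies them. Set $\phi_q(\xi)=z_{\xi_1'}$ if the computation from $(q,\xi)$ halts with contents $\xi'$, and $\phi_q(\xi)=0$ if it does not halt. This solves the grid system, with $\phi_1(0)=z_0$. So it suffices to construct suitable families of constraints (8), with $z_0$ in the role of $\phi_1(0)$.

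We may also use homogeneous linear equations with coefficients in $\mathbb Q[t_1,t_2]$. To reduce such an equation to (8), clear denominators and arrange that each side is a sum of terms $t_1^it_2^jz$. Build both sides one operation at a time with new unknowns, and equate them by means of $z_*$. Each of the finitely many new unknowns is a linear combination of the unknowns in the equation.

(i) Write $\Delta_j=\{\mu_j<1\}$, where $\mu_j\ge0$ is a rational quadratic polynomial. For all words $\tau$ and all $i,j\in\mathbb N$, impose
$$z_0=0\iff a_\emptyset=0,\qquad a_\tau=0\iff b_{\tau,0}=0,\qquad a_{\tau_j}=0\iff c_{j,0}=0,$$
$$2b_{\tau,i}=b_{\tau,i+1}+a_{\tau i},\qquad c_{j,i}=\mu_j(t)c_{j,i+1},$$
where $\tau i$ is $\tau$ followed by $i$.

Consider a bounded solution with $z_0\ne0$. Boundedness gives $b_{\tau,0}=\sum_i2^{-i-1}a_{\tau i}$. Thus $a_\tau\ne0$ implies $a_{\tau i}\ne0$ for some $i$, and there is a $\chi$ such that $a_\tau\neq0$ for all $\tau\prec\chi$. If $\tau_j\prec\chi$, then $0\ne c_{j,0}=\mu_j(t)^ic_{j,i}$ for all $i$, which forces $\mu_j(t)\ge1$. Hence $t\notin B$.

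Conversely, let $\chi$ witness that $t\notin B$. Put $z_0=1$. Put $a_\tau=\eta$ if $\tau\prec\chi$, and $a_\tau=0$ otherwise. Define
$$b_{\tau,i}=\sum_{l\ge i}2^{i-l-1}a_{\tau l},\qquad c_{j,i}=\begin{cases}\eta_j\mu_j(t)^{-i},&\tau_j\prec\chi,\\0,&\text{otherwise}.\end{cases}$$
All the constraints hold. The equations for the $b_{\tau,i}$ all have the same form, and the form of the equation for $c_{j,i}$ depends only on $j$. So for small enough $\eta,\eta_j>0$, all unknowns, including the auxiliary ones, have modulus at most 1.

(ii) For $e\in P$, impose $c_e=(t_1-2^{-e})c_e'$ and $z_0=0\iff c_e=0$. If $t\in B$, then $z_0=0$. Otherwise take $z_0=1$ and sufficiently small $c_e'>0$. □

We now attach a hybrid inequality to an arbitrary grid system. Put
$$r=p+d,\qquad J=2r+3,\qquad L=2dJ,\qquad N=4L.$$
Let $T$ be a self-mapping of a subset of a Hilbert space. For $s\in\mathbb Z$, write $x[s]=T^{s'}x$, where $s'\in\{1,\dots,N\}$ and $s'\equiv s\pmod N$. With a constant $\Lambda>0$ to be fixed below, and for $1\le i\le r$, define
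$$\begin{aligned}Mx&=\frac1N\sum_{s=1}^Nx[s],&W_sx&=\frac12Mx+\frac18\sum_{l=0}^3x[s+lL],\\ U_sx&=\frac\Lambda2\big(x[s]-x[s+2L]\big),&V_sx&=\frac\Lambda4\sum_{l=0}^3(-1)^lx[s+lL],\\ E_sx&=\frac1J\sum_{j=0}^{J-1}W_{s+2dj}x,&Y_ix&=V_{i+1}x-(i+1)V_0x,\end{aligned}$$
$$Z_{i,s}x=W_{s+2di}x+W_{s-2di}x-2W_sx.$$
Note that $W_s$ is $L$-periodic in $s$, and that
$$x[s]=2W_sx-Mx+\Lambda^{-1}(U_sx+V_sx).\tag{9}$$

Let $\Phi_t(x,y)$ be the sum of the squared norms of the following vectors. The indices $a,b,a',b'$ range over $\{0,\dots,d-1\}$.

- **(R1)** $T^{N+1}x-Tx$.
- **(R2)** $W_0y-E_0x$.
- **(R3)** $Y_iy-Z_{i,0}x$, for $1\le i\le r$.
- **(R4)** $E_by-W_by$.
- **(R5)** $Z_{p+1+b,0}y-W_by+My$.
- **(R6)** $Z_{p+1+a,b}y-Z_{p+1+a',b'}y$, whenever $g_ag_b=g_{a'}g_{b'}$.
- **(R7)** $\sum_{q,b}\lambda^\ell_{qb}(t)Z_{q,b}y$, for each equation (5).
- **(R8)** $U_0y-Z_{2,0}y$ and $U_1y-Z_{3,0}y$.
- **(R9)** $W_1y-W_0y$.
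- **(R10)** $U_1y+V_1y-U_0y-V_0y-5Z_{1,2}y$.

Informally, $y$ is a cell with neighbours $W_by$ and contents $Y_iy$. The vector $Z_{i,b}y$ is a copy of the contents of a neighbour, kept in the orbit of $y$.

The vectors (R2)–(R10) are linear combinations of the values of $M,W_s,U_s,V_s$ at $x$ and $y$. The coefficients are bounded in $t$ and do not depend on $\Lambda$. So there is an integer $c\ge1$, independent of $t$ and $\Lambda$, such that $\Phi_t(x,y)\le c$ whenever (R1) vanishes and all these values have norm at most $2L$. Put
$$K=36c,\qquad\Lambda=KN,$$
and let $Q_t$ be the inequality
$$\Phi_t(x,y)+(K-1)\|My-Mx\|^2\le K\|y-W_0x\|^2,\quad\forall x,y\in C.\tag{10}$$

By Lemma 2.2, $Q_t$ is a hybrid inequality of order $N+1$. Its coefficients are rational polynomials in $t$ of degree at most 2. Only (R2) and the last two norms in (10) contribute to $\sum\alpha_{ij}$, and they give $1+(K-1)-K=0$. So $Q_t$ is balanced.

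## 3. The main results

We first show that $Q_t$ reproduces the behaviour of the grid system. We use the following assumptions.

**(A1)** A grid system (5)–(6) and a parameter $t\in[0,1]^2$ are given.

**(A2)** $Q_t$ is the associated inequality (10), with the constants chosen above.

**Theorem 3.1.** *Assume (A1) and (A2).*

*(a) If every bounded solution of the grid system has $\phi_1(0)=0$, then $Q_t$ is tame. If every solution has $\phi_1(0)=0$, then $Q_t$ is globally tame.*

*(b) If the grid system has a normalized solution, then $Q_t$ is wild.*

*Proof.* Steps (I)–(III) prove (a), and Steps (IV)–(VII) prove (b). In the first three steps, $T$ is a solution of $Q_t$ on a nonempty convex set $C$.

**Step (I):** *The inequality forces the relations among the maps $g_b$.*

The point $W_0x$ is a convex combination of iterates of $x$, so we may put $y=W_0x$ in (10). For this pair, all of (R1)–(R10) vanish and $My=Mx$. In particular, (R4)–(R10) vanish at every point $y$ of the set $X=W_0(C)$.

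By (R1), $Tx[s]=x[s+1]$, and $(T^jx)[s]=x[s+j]$ for $j\ge0$. Therefore
$$h_by:=W_by=W_0(T^by),\qquad 0\le b<d,$$
defines maps $h_b:X\to X$. Apply (R2) and (R3) to the pair $(T^by,h_by)$, and use (R4). For $y\in X$ this gives
$$h_0h_by=E_by=h_by,\qquad Y_i(h_by)=Z_{i,b}y,\qquad M(h_by)=My.\tag{11}$$
Combining (11) with (R5) at the point $h_by$, we obtain
$$Z_{p+1+a,b}y=Y_{p+1+a}(h_0h_by)=Z_{p+1+a,0}(h_by)=h_ah_by-My.$$
Now (R6) shows that
$$g_ag_b=g_{a'}g_{b'}\ \Longrightarrow\ h_ah_b=h_{a'}h_{b'}.\tag{12}$$
Taking $a'=0$ and using (11), we also see that $g_ag_b=g_{b'}$ implies $h_ah_b=h_{b'}$.

**Step (II):** *Each $y\in X$ yields a solution of the grid system with $\phi_1(0)=Z_{1,2}y$.*

Let $\hat\sigma_i$ be the map $h_b$ for which $g_b=\sigma_i$, and put
$$y_\xi=\hat\sigma_1^{\xi_1}\cdots\hat\sigma_k^{\xi_k}h_2y,\qquad\xi\in\mathbb N^k.$$
By Step (I), the maps $h_b$ inherit the relations $g_0g_b=g_1g_b=g_b$ and
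$$\sigma_i\sigma_j=\sigma_j\sigma_i,\quad\pi_i\sigma_j=\sigma_j\pi_i\ (i\ne j),\quad\pi_i\sigma_i=\pi_i,\quad\pi_ig_2=g_2\sigma_i=g_2g_2=g_2.$$
It follows that $h_by_\xi=y_{g_b\xi}$ for all $b$ and $\xi$.

Define $\phi_q(\xi)=Y_qy_\xi$. By (11), $Z_{q,b}y_\xi=\phi_q(g_b\xi)$, so (R7) gives (5). By (R8), $\phi_2(\xi)=U_0y_\xi$ and $\phi_3(\xi)=U_1y_\xi$. For any point $w\in C$, applying $T$ or $T^{N-1}$ shows that
$$w[0]=w[2L]\iff w[1]=w[2L+1].$$
This proves (6). Finally, $\phi_1(0)=Y_1(h_2y)=Z_{1,2}y$. If $C$ is bounded, then so is this solution.

**Step (III):** *Proof of (a).*

Suppose that the first hypothesis in (a) holds and $C$ is bounded, or that the second hypothesis holds. Let $x\in C$ and $y=W_0x$. Step (II) gives $Z_{1,2}y=0$. Then (R9), (R10) and (9) give $y[1]=y[0]$. Hence all the points $y[s]$ equal one fixed point $z$.

By $Mx=My$, (R2) and (R3), we have $Mx=E_0x=z$ and $Z_{1,0}x=0$. The same argument applies to each point $x[s]$, and $M(x[s])=Mx$. Thus
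$$E_sx=z,\qquad Z_{1,s}x=0,\qquad\forall s\in\mathbb Z.$$
So $j\mapsto W_{s+2dj}x$ is a periodic arithmetic progression with mean $z$. Consequently $W_sx=z$ for all $s$.

By (9), the vector (R10) at the point $x[s]$ now equals $\Lambda(x[s+1]-x[s])$. Put $\mu=\max_s\|x[s+1]-x[s]\|$ and apply (10) to the pair $(z,x[s])$. Since $z=Mx$, we get
$$\Lambda\|x[s+1]-x[s]\|\le\sqrt K\,\|x[s]-z\|\le\sqrt K\,N\mu.$$
As $\Lambda>\sqrt K\,N$, we conclude that $\mu=0$. Therefore $T^2=T$.

For any idempotent $T$ we have $M=W_s=E_s=T$, and all the listed vectors other than (R2) vanish. So (10) reads
$$K\|Ty-Tx\|^2\le K\|y-Tx\|^2,$$
which is (3). Since (3) also implies idempotence, the two inequalities have the same solutions on $C$. This proves (a).

**Step (IV):** *Construction of a mapping on a discrete set.*

From now on, $(\phi_q)$ is a normalized solution. Let $\Gamma=\mathbb N^k\times\{1,-1\}$. Define $2d$ self-maps of $\Gamma$ by
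$$g_b(\xi,\pm1)=(g_b\xi,\pm1),\qquad g_{b+d}(\xi,\pm1)=(g_b\xi,\mp1),\qquad0\le b<d.$$
Let $H_0$ have an orthonormal basis consisting of:

- a vector $\epsilon$;
- vectors $e_\xi$, for $\xi\in\mathbb N^k$;
- vectors $e_{\omega,b}$, for $\omega\in\Gamma$ and $0\le b<2d$;
- a countably infinite reserve of further vectors.

For $\omega=(\xi,\pm1)$, put $a(\omega)=\pm e_\xi$ and $\phi_q(\omega)=\phi_q(\xi)$. Let $f_j=0$ for $j\le0$, and let
$$f_q(\omega)=\phi_q(\omega)\epsilon\ \ (1\le q\le p),\qquad f_{p+1+b}(\omega)=a(g_b\omega)\ \ (0\le b<d),\qquad f_{r+1}=-\sum_{i=1}^rf_i.$$
Define an $L$-periodic sequence $w_\omega$ by
$$w_\omega(b+2dj)=a(g_b\omega)+(2j-\operatorname{sgn}j)\,e_{\omega,b}+f_j(g_b\omega),\qquad0\le b<2d,\ \ |j|\le r+1.\tag{13}$$
Then $\|w_\omega(s)\|\le3r+2$. For $0\le b<2d$, $s\equiv b\pmod{2d}$ and $1\le i\le r$, we have
$$\frac1J\sum_{j=0}^{J-1}w_\omega(s+2dj)=w_\omega(b)=a(g_b\omega),\qquad\sum_{l=1}^Lw_\omega(l)=0,\tag{14}$$
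$$w_\omega(b+2di)+w_\omega(b-2di)-2w_\omega(b)=f_i(g_b\omega).\tag{15}$$

Let $\mathcal A$ be the set of all the vectors $w_\omega(s)$. For $y=w_\omega(s)$ with $s\equiv b\pmod{2d}$, put
$$\kappa(y)=g_b\omega,\qquad\psi_i(y)=w_\omega(s+2di)+w_\omega(s-2di)-2w_\omega(s)\quad(1\le i\le r),$$
and let $\psi_i=0$ for $i>r$. These definitions do not depend on the representation of $y$. Indeed, if $j\ne0$ in (13), then $y$ determines $\omega$, $b$ and $j$. If $j=0$, then $y=a(g_b\omega)$ determines $g_b\omega$, and (15) applies.

Each point of $\mathcal A$ has integer coordinates along the vectors $e_\xi$ and $e_{\omega,b}$. These coordinates determine the point, and at least one of them is odd. Hence, for $w,w'\in\mathcal A$,
$$\|w\|\ge1,\qquad\|2w-w'\|\ge1,\qquad\|w-w'\|\ge1\ \text{ if }w\neq w'.\tag{16}$$

Index the reserve vectors as $\theta_y$, $y\in\mathcal A$. Fix $y\in\mathcal A$ and let $\omega=\kappa(y)$. Put
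$$u_y(1)=\phi_3(\omega)\epsilon,\qquad u_y(s)=\phi_2(\omega)\epsilon\quad(0\le s<2L,\ s\ne1),$$
$$v_y(0)=\theta_y,\qquad v_y(1)=\theta_y+\big(5+\phi_2(\omega)-\phi_3(\omega)\big)\epsilon,\qquad v_y(s)=s\theta_y+\psi_{s-1}(y)\quad(2\le s<L).$$
Extend these sequences to $\mathbb Z$ by $u_y(s+2L)=-u_y(s)$ and $v_y(s+L)=-v_y(s)$. The *cycle* of $y$ is the $N$-periodic sequence
$$o_y(s)=2w_{\omega}(s)+\Lambda^{-1}\big(u_y(s)+v_y(s)\big).$$
Since $L\ge20r+30$, we have $\|u_y(s)\|+\|v_y(s)\|\le L+12r+9\le2L$. Since $\Lambda\ge16L$, it follows that
$$\|o_y(s)-2w_\omega(s)\|\le\tfrac18.\tag{17}$$

We claim that
$$\|o_y(s)-o_y(s')\|\ge\Lambda^{-1}\quad\text{if }s\not\equiv s'\pmod{2L}.\tag{18}$$
The $\theta_y$-coordinate proves this unless $\{s,s'\}$ is congruent to $\{0,1\}$ or $\{L,L+1\}$ modulo $2L$. In those cases $w_\omega(s)=w_\omega(s')$, because $g_0=g_1$. Moreover, $\|v_y(s)-v_y(s')\|\ge3$ and $\|u_y(s)-u_y(s')\|\le2$. So (18) holds.

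Next, $o_y(s)-o_y(s+2L)=2\Lambda^{-1}u_y(s)$. By (6), this vanishes either for all $s$ or for none. Together with (18), this shows that
$$o_y(s)=o_y(s')\ \Longrightarrow\ o_y(s+1)=o_y(s'+1).$$
The $\theta$-coordinates also show that the cycles of distinct points of $\mathcal A$ are at distance at least $\Lambda^{-1}$ from each other.

Let $\mathcal N$ be the union of $\mathcal A$ and all the cycles, and let $\mathcal N'=\mathcal N\cup\{0\}$. By (16) and (17),
$$\|w-z\|\ge\tfrac78\qquad\text{for }w\in\mathcal A\cup\{0\},\ z\in\mathcal N',\ z\ne w.\tag{19}$$
Thus $\mathcal N$ and $\mathcal N'$ are countable, bounded, closed and discrete. The formulas
$$T_0y=o_y(1)\quad(y\in\mathcal A),\qquad T_0o_y(s)=o_y(s+1),\qquad T_00=0$$
define a self-mapping of $\mathcal N'$ that leaves $\mathcal N$ invariant. By (18) and (19),
$$\|z-T_0z\|\ge\Lambda^{-1},\quad\forall z\in\mathcal N.\tag{20}$$

**Step (V):** *For the mapping $T_0$ and all $x,y\in\mathcal N'$,*
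$$Mx=0,\qquad\Phi_t(x,y)\le4c\,\|y-W_0x\|^2.\tag{21}$$

Let $x\in\mathcal N$. There are $y'\in\mathcal A$ and $s_0\in\mathbb Z$ such that $x[s]=o_{y'}(s_0+s)$ for all $s$. From (14) and the antiperiodicity of $u_{y'}$ and $v_{y'}$, we get
$$Mx=0,\quad W_sx=w_{\kappa(y')}(s_0+s),\quad U_sx=u_{y'}(s_0+s),\quad V_sx=v_{y'}(s_0+s).\tag{22}$$
All these vectors have norm at most $2L$, and (R1) vanishes. The same is trivially true for $x=0$. Hence $\Phi_t\le c$ on $\mathcal N'\times\mathcal N'$. Since $W_0x\in\mathcal A\cup\{0\}$, (19) proves (21) whenever $y\ne W_0x$.

It remains to show that $\Phi_t(x,W_0x)=0$. This is clear for $x=0$. Otherwise, let $y=W_0x\in\mathcal A$ and $\omega=\kappa(y)$. By (22), (14) and the definitions of $\kappa$ and $\psi_i$,
$$E_0x=a(\omega),\qquad Z_{i,0}x=\psi_i(y).$$
Now apply (22) to the point $y$, with $y'=y$ and $s_0=0$. Together with (14) and (15), this gives
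$$W_by=E_by=a(g_b\omega),\qquad Y_iy=\psi_i(y),\qquad Z_{i,b}y=f_i(g_b\omega).$$
We check the list:

- (R2), (R3), (R4) and (R9) vanish directly.
- (R5) and (R6) vanish because $Z_{p+1+b',b}y=a(g_{b'}g_b\omega)$ for $b,b'<d$, and $My=0$.
- (R7) vanishes by (5), since $Z_{q,b}y=\phi_q(g_b\omega)\epsilon$.
- (R8) vanishes by the definition of $u_y$.
- (R10) equals $5\epsilon-5\phi_1(0)\epsilon=0$.

This proves (21).

**Step (VI):** *Passage to continuous mappings of a ball.*

Let $\mathcal M$ be either $\mathcal N$ or $\mathcal N'$, and take $H$, $\widetilde{\mathcal M}$ and $\rho$ from Lemma 2.4. Define
$$(Tx)(\zeta)=T_0\big((\rho x)(\zeta)\big),\qquad x\in H.$$
The mapping $T_0$ is bounded and continuous on $\mathcal M$. Passing to almost everywhere convergent subsequences and using dominated convergence, we see that $T$ is continuous.

For $j\ge1$ we have $(T^jx)(\zeta)=T_0^j((\rho x)(\zeta))$. Hence $Mx=0$ and $W_0x\in\widetilde{\mathcal M}$. By (4), $\|\rho y-y\|\le2\|y-W_0x\|$. The expression $\Phi_t$ involves only iterates of positive order, so integrating (21) gives
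$$\Phi_t(x,y)\le4c\,\|\rho y-W_0x\|^2\le36c\,\|y-W_0x\|^2.$$
This is (10).

The mapping $T$ leaves invariant any closed ball $C$ centred at $0$ that contains $\widetilde{\mathcal M}$. Since $H$ is isometric to $\ell_2$ and (10) is homogeneous, $C$ may be rescaled to the unit ball of $\ell_2$ at the end.

**Step (VII):** *The two mappings have the properties in Definition 2.1.*

First let $\mathcal M=\mathcal N$. Since $Tx\in\widetilde{\mathcal M}$, (20) and (4) yield
$$\Lambda^{-1}\le\|\rho x-Tx\|\le3\|x-Tx\|,\quad\forall x\in C.$$

Now let $\mathcal M=\mathcal N'$, and call the resulting mapping $S$. Every fixed point of $S$ lies in $\widetilde{\mathcal M}$, so (20) gives $F(S)=\{0\}$. In (2), take
$$C_1=C,\quad C_2=H,\quad A=I,\quad F_1=F_2=0,\quad r_n=1,\quad\alpha_n=\beta_n=\gamma=\tfrac12.$$
Then $u_n=x_n$ and $F(S)\cap\Omega=\{0\}$.

Start from a constant function $x_0=a=a(\omega)$. The first step gives $y_1=x_1$, $D_2=C$ and $x_2=a$. Since $\kappa(a)=\omega$ and $w_\omega(1)=a$, (17) gives $\|Sa-2a\|\le1/8$. Hence the point $v_2=a+\frac14(Sa-a)$ satisfies $\|v_2-a\|\le9/32$. By (4),
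$$\|(\rho v_2)(\zeta)-a\|\le\tfrac{27}{32}<\tfrac78\quad\text{a.e.}$$
So $\rho v_2=a$ by (19), and $Sv_2=Sa$. Therefore
$$y_2=a+\tfrac5{16}(Sa-a),\qquad\|y_2\|\ge\langle y_2,a\rangle\ge1+\tfrac5{16}\cdot\tfrac78>\|x_2\|.$$

Thus $0\notin D_3$. All later iterates, as long as they are defined, lie in the closed convex set $D_3$. They cannot converge weakly to $0$. This proves (b). □

We can now prove the main theorem.

**Theorem 3.2.** *There is an integer $m_0$ such that the following statements hold for every $m\ge m_0$. All the inequalities in them are balanced and of order $m$.*

*(i) For every coanalytic set $B\subset[0,1]$ there are coefficient vectors $Q^0,Q^1,Q^2$ such that $Q^0+sQ^1+s^2Q^2$ is tame for $s\in B$ and wild for $s\in[0,1]\setminus B$.*

*(ii) For every $\Pi^1_1$ set $P\subset\mathbb N$ there is a computable sequence $(I_e)$ of inequalities with integer coefficients such that $I_e$ is tame for $e\in P$ and wild for $e\notin P$.*

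*(iii) If $P$ is c.e., then "tame" in (ii) may be replaced by "globally tame".*

*Proof.* We use one grid system for each part. The number $m_0$ is the largest of the three resulting orders.

(i) List effectively all pairs $(G_j,\tau_j)$ of an open interval with rational endpoints and a finite word. Choose effectively finite unions $O_j$ of such intervals so that a point of the Cantor set belongs to $O_j$ exactly when its $(j+1)$-th ternary digit is 2. Put
$$B^*=\{t\in[0,1]^2:\ \forall\chi\ \exists j:\ \tau_j\prec\chi\text{ and }t\in G_j\times O_j\}.$$
Each set $G_j\times O_j$ is an effective union of rational discs, so $B^*$ is effectively coanalytic. Lemma 2.7 and Theorem 3.1 provide a family $Q_t$ that is tame for $t\in B^*$ and wild otherwise.

Let $B\subset[0,1]$ be coanalytic. There is an open set $O\subset\mathbb R\times\mathbb N^{\mathbb N}$ such that $s\in B$ if and only if $\{s\}\times\mathbb N^{\mathbb N}\subset O$. Write
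$$O=\bigcup_{j\in\Sigma}G_j\times\{\chi:\tau_j\prec\chi\},\qquad s^*=\sum_{j\in\Sigma}2\cdot3^{-j-1}.$$
Then $s\in B$ if and only if $(s,s^*)\in B^*$. The curve $s\mapsto Q_{(s,s^*)}$ has the required properties.

(ii) By many-one reduction, it is enough to treat one $\Pi^1_1$-complete set $P$. By Kleene's normal form [17], there is a computable relation $R$ such that
$$e\in P\iff\forall\chi\ \exists\tau\prec\chi:\ R(e,\tau).$$
Let $\Delta(e)$ be the open disc with centre $(2^{-e},0)$ and radius $2^{-e-2}$. Define $B$ by (7), using all the pairs $(\Delta(e),\tau)$ for which $R(e,\tau)$ holds. Then $(2^{-e},0)\in B$ if and only if $e\in P$. Apply Lemma 2.7(i) and Theorem 3.1, and obtain $I_e$ from $Q_{(2^{-e},0)}$ by clearing denominators.

(iii) Apply Lemma 2.7(ii) and Theorem 3.1 to the halting set, and proceed as in (ii). □

**Corollary 3.3.** *Let $m\ge m_0$. Fix one of the properties (P1)–(P5), required either of all solutions or only of the continuous ones. Let $\mathcal G$ be the set of hybrid inequalities of order $m$ with this property.*

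*(a) $\mathcal G$ is not a Borel set. It is not even analytic.*

*(b) The set of integer points of $\mathcal G$ is $\Pi^1_1$-hard. In particular, neither this set nor its complement is c.e.*

*(c) Suppose that a computably axiomatized theory, such as ZFC, proves only true statements of the form "$I\in\mathcal G$" for integer vectors $I$. Then it fails to prove some true statement of this form.*

*(d) No algorithm decides, for an inequality of order $m$ with integer coefficients, whether Theorem A holds for all its solutions (or all its continuous solutions) on arbitrary closed convex sets.*

*All four assertions remain true if only balanced inequalities are considered.*

*Proof.* The set $\mathcal G$ contains every tame inequality and no wild one.

For (a), choose a coanalytic set $B\subset[0,1]$ that is not analytic [9]. By Theorem 3.2(i), $B$ is a continuous preimage of $\mathcal G$. So $\mathcal G$ is not analytic.

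Assertion (b) follows from Theorem 3.2(ii). For (c), the vectors $I$ for which the theory proves "$I\in\mathcal G$" form a c.e. subset of the integer points of $\mathcal G$. By (b), this subset is proper. Finally, (d) follows from Theorem A and Theorem 3.2(iii), applied to the halting set. □

**Remark 3.4.** We have not determined the least possible $m_0$. We also do not know whether Corollary 3.3 holds within the subfamily $\beta_{ij}=\gamma_{ij}=0$. The mapping $S$ of Step (VII) is not quasi-nonexpansive, so the assertions on (P4) and Theorem A do not cover the variant in which quasi-nonexpansiveness is added as a separate hypothesis.

## 4. Example

The following small grid system needs no register machine. It shows, at an explicit order, that finitely many polynomial conditions on the coefficients cannot suffice.

**Example 4.1.** Let $k=1$ and $p=3$. Consider (6) together with
$$\begin{cases}\phi_1(\xi+1)=\phi_2(\xi),\\ \phi_2(\xi+1)=2t_1\phi_2(\xi)-\phi_1(\xi),\\ \phi_2(0)=t_1\phi_1(0),\\ \phi_3(\xi)=\phi_1(0).\end{cases}$$
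The associated inequality (10) has the following parameters.

| $d$ | $r$ | $J$ | $L$ | $N$ | order |
|---|---|---|---|---|---|
| 5 | 8 | 19 | 190 | 760 | 761 |

Write $t_1=\cos\vartheta$ and $z=\phi_1(0)$. The four equations are equivalent to
$$\phi_1(\xi)=\cos(\xi\vartheta)\,z,\qquad\phi_2(\xi)=\cos((\xi+1)\vartheta)\,z,\qquad\phi_3(\xi)=z.$$
If $\cos(j\vartheta)=0$ for some $j\ge1$, then (6) forces $z=0$. Otherwise $z=1$ gives a normalized solution.

By Theorem 3.1, $Q_t$ is globally tame when $t_1$ is a zero of a Chebyshev polynomial of the first kind, and wild for every other $t_1\in[0,1]$. For instance, it is globally tame at $t_1=1/\sqrt2$ and wild at $t_1=1/2$. Both sets of parameters are dense in $[0,1]$. Hence, for every $m\ge761$, none of (P1)–(P5) can be described by a finite Boolean combination of polynomial inequalities in the coefficients.
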